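# Robust cross-validation for nonparametric scale estimation: inconsistency and a cube-root limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente, Ruiz and Zamar (2012) proposed to tune difference-based local M-estimators of a scale function by minimizing robust summaries of logarithmic cross-validation residuals. Their simulations suggested that the selected bandwidth has order $n^{-1/5}$. We study these selectors for an equispaced design, Nadaraya–Watson weights, and a smooth scale function, score and error density. Their behavior is governed by two explicit constants $A$ and $B$. If $A<0$, the bandwidth selected among $h\ge(\log n)^2/n$ stays away from zero and the estimator is inconsistent. This happens, with normal errors, in both simulation models of that paper. If $A,B>0$, the kernel has compact support and the search is over $[n^{-1+\epsilon},n^{-\epsilon}]$, then $n^{1/3}$ times the leave-out bandwidth converges in law to the random minimizer of a Gaussian process. For the same kernels and range, a bounded criterion built from pairwise differences of residuals is asymptotically optimal, provided the scale function has nonzero slope at an end of the design. No moment or symmetry condition on the errors is needed.

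## 1. Introduction

Suppose that
$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad x_i=\frac{i}{n+1},\quad 1\le i\le n,\tag{1}$$
where the $U_i$ are i.i.d. and the functions $g$ and $\sigma>0$ are unknown. Successive differences nearly remove $g$, and since Rice (1984) they have been a standard tool for estimating scale. Levine (2006) studied the bandwidth of the resulting variance estimators, and Boente et al. (2010) defined robust local M-estimators based on differences.

Boente et al. (2012), henceforth BRZ, introduced robust cross-validation criteria for these estimators. They found that criteria based on logarithmic residuals performed best. They also proved consistency and asymptotic normality for any selector $\hat h$ with $\hat h/h_n\to1$, where $h_n$ is a suitable deterministic sequence. For their own selectors this hypothesis was checked only numerically, and the order appeared to be $n^{-1/5}$.

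We ask what these selectors actually converge to. The answer differs from that for regression because logarithmic residuals are skewed, and the estimator and the criterion place their center at different points. The criterion therefore responds *linearly* to the average error of $\log\hat\sigma$. The mean of that average has terms of order $h^2$ and $1/(nh)$, whose coefficients may have either sign. The part of its fluctuation that depends on $h$ comes from the two ends of the design and has order $(h/n)^{1/2}$. A median in the criterion adds a fluctuation of order $n^{-1/2}(nh)^{-1/4}$. All four orders coincide at $h=n^{-1/3}$. Under the assumptions of Section 4, we show that this leads to inconsistency or to a random limit on the cube-root scale.

Several ingredients have precedents. That a loss must match the functional being estimated is well known in forecasting (Gneiting, 2011), and Patton (2011) showed that logarithmic losses favor biased volatility forecasts. Hall (1987) analyzed a different failure of cross-validation, for likelihood criteria in density estimation. Härdle et al. (1988) give the classical theory for least squares. Leung (2005) treats robust losses in regression with symmetric errors, where the linear term is absent, and Zheng and Yang (1998) study a median criterion for nearest neighbor regression. The noise due to the median is of the kind studied by Kim and Pollard (1990). We know of no published limit theory for the selectors of BRZ.

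Sections 2 and 3 define the estimators and the selectors. Section 4 contains the inconsistency theorem and the limit law. Section 5 gives an optimal robust selector, and Section 6 determines the signs of the constants for normal errors. Section 7 concludes, and all proofs are in the Appendix.

## 2. The estimators

Let $D_i=|Y_{i+1}-Y_i|/\sqrt2$. The local M-estimator with score $\chi$ and constant $b$ is
$$\hat\sigma(x,h)=\inf\Big\{s>0:\sum_{j=1}^{n-1}w_j(x,h)\,\chi(D_j/s)\le b\Big\},$$
where the weights are proportional to $L((x-x_j)/h)$ and sum to one. BRZ recommend the Beaton–Tukey score $\chi_c(u)=1-(1-u^2/c^2)_+^3$ with $b=3/4$. The constant $c\approx0.70417$ solves $E\chi_c(Z)=3/4$ for $Z\sim N(0,1)$.

Put $W_i=(U_{i+1}-U_i)/\sqrt2$, and let $S$ solve $E\chi(|W_1|/S)=b$. The estimator targets $S\sigma$, and $S=1$ for the above constants and standard normal errors. Define
$$\theta=\log(S\sigma),\qquad \eta(y)=\chi(e^y)-b,\qquad \xi_i^\circ=\log(|W_i|/S).$$
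Let $F$ and $f$ be the distribution function and density of $\xi_1^\circ$. Then $\log\hat\sigma$ is a local M-estimator of the location $\theta$, with score $\eta$. Following BRZ, we measure its error by
$$\mathrm{ISEL}(h)=\frac1n\sum_{i=1}^n\{\log\hat\sigma(x_i,h)-\theta(x_i)\}^2 .$$

## 3. Robust bandwidth selectors

In the *leave-out scheme*, $\hat\sigma_{-i}$ omits the three differences that involve $Y_i$ or $Y_{i+1}$, as in Chu and Marron (1991). Let $\mathbb F_h$ be the empirical distribution function of
$$e_i(h)=\log D_i-\log\hat\sigma_{-i}(x_i,h),\qquad 1\le i\le n-1 .$$
We consider criteria $CV(h)=T(\mathbb F_h)$. The two robust logarithmic criteria of BRZ correspond to
$$T_1(G)=\int\min(y^2,c_1^2s_0^2)\,dG(y),\qquad T_2(G)=\mu^2+\tau^2,\quad \tau^2=s^2\!\int\rho\Big(\frac{y-\mu}{s}\Big)dG(y).$$
Here $c_1>0$, and $s_0,\mu,s$ are the medians under $G$ of $|y|$, $y$ and $|y-\mu|$. The functional $T_2$ is their preferred "split" criterion, and $\tau$ is a tau-scale (Yohai and Zamar, 1988). We allow any even Lipschitz $\rho$ with $\rho(0)=0$ that is nondecreasing on $[0,\infty)$, eventually constant, and has $\rho(u)/u^2$ nonincreasing there.

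In the *$K$-fold scheme*, with $K\ge2$ fixed, the data are split at random into nearly equal folds. Successive differences are recomputed within each fold and within its complement, on which the estimator is fitted. Then $CV(h)$ is a weighted average of the $K$ values of $T$.

Let $\hat h$ minimize $CV$ over the grid of BRZ, $\mathcal H_n=\{2k/n:3\le k\le n/2\}$. For $0<\epsilon<1/4$, let $\hat h_\epsilon$ minimize it over $\mathcal H_n^\epsilon=\mathcal H_n\cap[n^{-1+\epsilon},n^{-\epsilon}]$.

## 4. Asymptotic behavior of the selected bandwidths

We use the following assumptions.

**H1.** $g$ is Lipschitz and $\theta\in C^2[0,1]$.

**H2.** $U_1$ has an absolutely continuous density $f_U$ with $\int(1+|u|)|f_U'(u)|du<\infty$. The density $f$ is positive and $C^2$, and $f,f',f''$ are bounded.

**H3.** $\eta$ is bounded, nondecreasing and takes both signs. Its derivatives $\eta',\eta''$ are bounded, and $\eta''$ is Lipschitz.

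**H4.** $L$ is an even Lipschitz probability density, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$.

**H5.** There are a compact interval $J$, a finite signed measure $\nu$ on $J$ and a constant $C$ such that, whenever $d=\sup_J|G-F|\le1/C$,
$$\Big|T(G)-T(F)-\int(G-F)\,d\nu\Big|\le C\{d^2+\mathrm{osc}(G-F;Cd)\}.$$
Here $\mathrm{osc}(H;u)=\sup\{|H(y)-H(y')|:y,y'\in J,\ |y-y'|\le u\}$.

**Remark 4.1.** H2 covers normal and Cauchy errors and their finite mixtures. The Beaton–Tukey score satisfies H3. Lemma A.1 shows that $T_1$ and $T_2$ satisfy H5.

The estimator enters through $\lambda_1=E\eta'(\xi^\circ_1)$, $\lambda=E\eta''(\xi^\circ_1)/\lambda_1$ and
$$V=\lambda_1^{-2}\sum_{j=1}^3\mathrm{cov}\{\eta(\xi_2^\circ),\eta(\xi_j^\circ)\},\qquad V'=\lambda_1^{-2}\sum_{j=1}^3\mathrm{cov}\{\eta(\xi_2^\circ),\eta'(\xi_j^\circ)\}.$$
We have $V>0$, because the lag-one covariance equals $\mathrm{var}\,E[\eta(\xi_1^\circ)\mid U_1]\ge0$. The criterion enters through $\kappa=\int f\,d\nu$ and $\kappa'=\int f'd\nu$. Thus $\kappa$ is the derivative of $T(F(\cdot+t))$ at $t=0$.

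For the kernel, write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, and put $\ell_2=\int v^2L(v)dv$ and
$$L_0(u)=\int_{-u}^\infty L,\qquad L_1(u)=\int_u^\infty vL(v)dv,\qquad c_L=\int_0^\infty L_1\Big(\frac1{L_0}-1\Big)>0 .$$
Finally, let
$$\alpha=c_L\{\theta'(0)-\theta'(1)\}+\frac{\lambda\ell_2}{2}\int_0^1\theta'^2,\qquad A=\kappa\alpha,\qquad B=\|L\|^2\Big\{\kappa\Big(\frac{\lambda V}{2}-V'\Big)+\frac{\kappa'V}{2}\Big\}.$$

**Theorem 4.1.** *Assume H1–H3 and H5, and let $L$ satisfy H4 or be the Gaussian kernel. Use the leave-out scheme, its variant that omits only $D_i$, or the $K$-fold scheme. If $A<0$, there is $h_*>0$ such that*
$$P\{(\log n)^2/n\le\hat h\le h_*\}\to0 .$$
*If the search is confined to $h\ge(\log n)^2/n$, the estimator is inconsistent, even up to a constant factor: for some $c_*>0$,*
$$P\Big\{\min_{t\in\mathbb R}\frac1n\sum_{i=1}^n\big(\log\hat\sigma(x_i,\hat h)-\theta(x_i)-t\big)^2>c_*\Big\}\to1 .$$

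To describe the other regime, put
$$k(v)=\int_0^\infty \frac{L(u-v)}{L_0(u)}\,du-1,\qquad L_{[t]}=\frac{L(\cdot/t)}{t},\qquad \nu_2=\sum_y\nu(\{y\})^2f(y).$$
Let $G_1,G_2$ be independent centered Gaussian processes on $(0,\infty)$ with
$$EG_1(t)G_1(t')=2V\int_0^\infty k(v/t)k(v/t')\,dv,$$
$$EG_2(t)G_2(t')=\nu_2\sqrt{V/(2\pi)}\,\big(\|L_{[t]}\|+\|L_{[t']}\|-\|L_{[t]}-L_{[t']}\|\big),$$
and define
$$\mathbb M(t)=At^2+B/t+\kappa G_1(t)+G_2(t).$$

**Theorem 4.2.** *Assume H1–H5, use the leave-out scheme, and fix $0<\epsilon<1/4$.*

*(a) Interpolate $CV$ linearly between grid points. There are random variables $C_n$ such that $n^{2/3}\{CV(tn^{-1/3})-C_n\}$ converges weakly to $\mathbb M(t)$ in the uniform norm on compact subsets of $(0,\infty)$.*

*(b) If $A>0$ and $B>0$, then $\mathbb M$ almost surely has a unique minimizer $t^*$. This minimizer is not almost surely constant, and*
$$n^{1/3}\hat h_\epsilon\xrightarrow{\ \mathcal D\ }t^* .$$

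*(c) If $A<0$ or $B<0$, then $P(\hat h\in\mathcal H_n^\epsilon)\to0$.*

**Corollary 4.3.** *In the setting of Theorem 4.2, let $AB\ne0$. Then no deterministic sequence $h_n\in[n^{-1+\epsilon},n^{-\epsilon}]$ satisfies $\hat h/h_n\to1$ in probability. Moreover, $P(M^{-1}\le n^{1/5}\hat h\le M)\to0$ for every $M$.*

**Remark 4.2.** The process $G_1$ is generated by the $O(n^{2/3})$ observations nearest to 0 and 1. The process $G_2$ comes from the atoms of $\nu$, that is, from medians in the criterion. If $\nu$ has no atoms, all the randomness of $t^*$ comes from a vanishing fraction of the sample at its two ends.

## 5. An asymptotically optimal robust selector

The linear term disappears if the criterion ignores a common shift of the residuals. Let $\tilde h_\epsilon$ minimize over $\mathcal H_n^\epsilon$ the bounded criterion
$$CV^*(h)=\frac1{(n-1)^2}\sum_{i,j}\Big[1-\exp\big\{-\tfrac12(e_i(h)-e_j(h))^2\big\}\Big].$$
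This is the minimum error entropy loss of learning theory, applied to leave-out residuals. Its Fourier representation, used in our proof, was exploited by Fan et al. (2016) to prove consistency of regression estimators.

**Theorem 5.1.** *Assume H1–H4, use the leave-out scheme, and fix $0<\epsilon<1/4$. Suppose that*
$$\Theta:=\{\theta'(0)^2+\theta'(1)^2\}\int_0^\infty(L_1/L_0)^2>0 .$$
*Put $I_n(h)=\Theta h^3+V\|L\|^2/(nh)$. There are a constant $\gamma_*>0$ and random variables $C_n^*$ such that, uniformly on $\mathcal H_n^\epsilon$,*
$$\mathrm{ISEL}(h)=I_n(h)\{1+o_p(1)\},\qquad CV^*(h)=C_n^*+\gamma_*I_n(h)\{1+o_p(1)\}.$$
*Consequently, with $h_n=\{V\|L\|^2/(3\Theta n)\}^{1/4}$,*
$$\tilde h_\epsilon/h_n\xrightarrow{p}1,\qquad \mathrm{ISEL}(\tilde h_\epsilon)\big/\min_{\mathcal H_n^\epsilon}\mathrm{ISEL}\xrightarrow{p}1 .$$

The optimal order is $n^{-1/4}$ here because of the familiar boundary bias of Nadaraya–Watson weights.

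## 6. The central Gaussian model

**Theorem 6.1.** *Assume H1, standard normal errors and the Beaton–Tukey estimator of Section 2. Let $L$ satisfy H4 or be Gaussian.*

*(a) We have $-1<\lambda<-1/2$, and $\kappa>0$ for both $T_1$ and $T_2$. Hence $A<0$, and Theorem 4.1 applies, whenever $\sigma$ is nonconstant and $\theta'(0)\le\theta'(1)$. The same holds for the Gaussian kernel and $\sigma(x)=1+(1+\sin10x)^2$.*

*(b) For $T_2$ we have $B>0$. If also $\alpha>0$, H4 holds and the leave-out scheme is used, then Theorem 4.2(b) applies, and $\mathrm{ISEL}(\hat h_\epsilon)/\min_{\mathcal H_n^\epsilon}\mathrm{ISEL}$ has exact order $n^{1/12}$ in probability.*

Part (a) covers every nonconstant log-convex scale function. It also covers both simulation models of BRZ, the other being $\sigma(x)=e^x$. Their Table 6 is compatible with this conclusion. As $n$ grows from 100 to 2000, the mean bandwidth selected by $T_2$ falls only from about 0.26 to 0.17, and its ratio to $n^{-1/5}$ increases throughout. Part (b) applies, for example, to $\sigma(x)=\exp\{ax(1-x)\}$ with $0<a\le12c_L/\ell_2$.

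## 7. Concluding remarks

Under normal errors, the behavior of the split logarithmic selector is decided by the sign of $\alpha$. For $\alpha<0$ it refuses to let the bandwidth shrink, because oversmoothing lowers the scale estimates on average and the criterion rewards lower estimates. For $\alpha>0$, on the range $\mathcal H_n^\epsilon$, it undersmooths by a random amount. The theorems of BRZ on stable selectors are not contradicted. It is their hypothesis that fails for these criteria.

We have not treated criteria based on squared rather than logarithmic residuals, or the minimizer when $\min(A,B)=0$. The limit law is proved only for the leave-out scheme and compactly supported kernels.

## Appendix

A bar denotes an average over $1\le i\le n-1$. Put $N=(n+1)h$, $\theta_i=\theta(x_i)$ and $\xi_i=\log D_i-\theta_i$. Let $F_i$ be the distribution function of $\xi_i$.

By H2, the laws of $U_1$ and $(1+u)U_1+v$ are within $O(|u|+|v|)$ in total variation. By H1, the law of $\xi_i$ is therefore within $O(1/n)$ of $F$ in total variation. Likewise, covariances of bounded Lipschitz functions of $\xi_i,\xi_{i+1}$ are within $O(1/n)$ of those for $\xi_i^\circ,\xi_{i+1}^\circ$. Since $f_U$ is bounded, intervals $I$ in a fixed compact set satisfy
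$$P(\xi_i\in I\mid U_1,\dots,U_i)\le C|I|.\tag{A.1}$$
We apply inequalities for independent sums to 1-dependent sums by separating odd and even terms.

**Lemma A.1.** *Under H2, the functionals $T_1$, $\tau^2$ and $T_2$ satisfy H5.*

*Proof.* Let $\mu,s$ refer to $F$ and $\mu_G,s_G$ to $G$. Choose $J$ containing $\mu$, $\mu\pm s$ and $\mu+s\,\mathrm{supp}\,\rho'$ in its interior. Put $H=G-F$ and $\varepsilon=d^2+\mathrm{osc}(H;Cd)$.

Since $f>0$, both $\mu_G-\mu$ and $s_G-s$ are $O(d)$. The inequalities defining the medians then give
$$f(\mu)(\mu_G-\mu)=-H(\mu)+O(\varepsilon),$$
$$\{f(\mu+s)+f(\mu-s)\}(s_G-s)=H(\mu-s)-H(\mu+s)-\{f(\mu+s)-f(\mu-s)\}(\mu_G-\mu)+O(\varepsilon).$$
Integration by parts gives
$$\tau^2(G)=s_G^2\Big\{\rho(\infty)-\int(F+H)(\mu_G+s_Gu)\rho'(u)\,du\Big\}.$$
The part involving $F$ is a $C^2$ function of $(\mu_G,s_G)$. In the part involving $H$, replacing $(\mu_G,s_G)$ by $(\mu,s)$ costs $O(\varepsilon)$. This proves H5 for $\tau^2$ and $T_2$. For $T_1$, set $\mu_G=\mu=0$ and $\rho(u)=\min(u^2,c_1^2)$. ∎

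Let $\Lambda(t)=E\eta(\xi_1^\circ+t)$, so that $\Lambda(0)=0$ and $\Lambda'>0$. Let $\pi_{x,h}$ be the probability on $[0,1]$ with density proportional to $L((z-x)/h)$. Write $m_h(x)$ and $v_h(x)$ for the mean and variance of $\theta(z)-\theta(x)$ under $\pi_{x,h}$. Define $\beta_h(x)$ by
$$\int\Lambda\{\theta(z)-\theta(x)-\beta_h(x)\}\,\pi_{x,h}(dz)=0 .$$

**Lemma A.2.** *Let $L$ satisfy H4 or be Gaussian. As $h\to0$, uniformly in $x$, we have $m_h=O(h)$ and $\beta_h=m_h+\lambda v_h/2+O(h^3)$. Moreover,*
$$\int_0^1(m_h+\lambda v_h/2)=\alpha h^2+o(h^2),\qquad\int_0^1|m_h|=O(h^2),\qquad\int_0^1m_h^2=\Theta h^3+o(h^3).$$
*These three relations also hold for averages over the design when $nh\to\infty$.*

*Proof.* The defining equation gives $\Lambda(-\beta_h)=O(h)$, so $\beta_h=O(h)$. Expanding $\Lambda$ gives
$$0=m_h-\beta_h+\tfrac\lambda2\{v_h+(m_h-\beta_h)^2\}+O(h^3),$$
which yields the expansion of $\beta_h$. With $\psi=L_1/L_0$, Taylor's formula gives, uniformly in $x$,
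$$m_h(x)=h\theta'(x)\Big\{\psi\Big(\frac xh\Big)-\psi\Big(\frac{1-x}h\Big)\Big\}+\frac{\theta''(x)}2\int(z-x)^2\pi_{x,h}(dz)+o(h^2).$$
The quantities $h^{-2}\int(z-x)^2d\pi_{x,h}$ and $h^{-2}v_h(x)$ are bounded. They converge to $\ell_2$ and $\ell_2\theta'(x)^2$, locally uniformly on $(0,1)$. Integrate, or sum over the design, and use $\int_0^\infty\psi-\ell_2/2=c_L$. ∎

**Proof of Theorem 4.1.** Put $a_n=(\log n)^2/n$. We first show that each estimator involved, whether full-sample, leave-out or training-set, satisfies
$$\max_{i,\ h\ge a_n}|\log\hat\sigma(x_i,h)-\theta_i-\beta_h(x_i)|\xrightarrow{p}0 .\tag{A.2}$$
Fix $u\neq0$ and put $t=\theta_i+\beta_h(x_i)+u$. The sum $\sum_jw_j\eta(\log D_j-t)$ has bounded 1-dependent terms and weights $O(1/N)$. By Hoeffding's inequality it is within $o_p(1)$ of its mean, simultaneously for the $O(n^2)$ pairs $(i,h)$. The mean is $\int\Lambda(\theta(z)-t)\,d\pi_{x_i,h}+o(1)$, and this integral has the sign of $-u$ and is bounded away from zero. Monotonicity in $t$ gives (A.2).

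For $K$ folds, argue conditionally on the partition. With probability tending to one, all gaps within the folds and their complements are $O(\log n/n)$, so the laws of the normalized differences converge uniformly to $F$. Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). It shows that the kernel-weighted averages above, taken over a training set, are uniformly within $o_p(1)$ of those over the whole design. So (A.2) holds in this case too.

The residuals are thus $\xi_i-\beta_h(x_i)+o_p(1)$, uniformly. The function $\beta_h(x)$ is jointly continuous on $[0,1]^2$ if we set $\beta_0=0$. Hoeffding's inequality on a net of values of $y$ now gives, in every fold,
$$\max_{h\ge a_n}\sup_{y\in J}\Big|\mathbb F_h(y)-\int_0^1F(y+\beta_h(x))\,dx\Big|\xrightarrow{p}0 .$$
By Lemma A.2, the integral is $F(y)+\alpha h^2f(y)+o(h^2)$, uniformly in $y$. So H5 provides a small $h_0>0$ such that, with probability tending to one,
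$$|CV(h)-T(F)-Ah^2|\le|A|h_0^2/4\qquad\text{for all grid points }h\in[a_n,h_0].$$
As $A<0$, the largest of these grid points beats every $h\in[a_n,h_0/2]$. Take $h_*=h_0/2$.

Finally, $A\neq0$ implies that $\theta$ is nonconstant. At a maximizer of $\theta$ that is a limit of non-maximizers we have $\beta_h<0$, and at a corresponding minimizer $\beta_h>0$. Hence $\beta_h$ is nonconstant for every $h>0$. By compactness, $\inf_{h_*\le h\le1}\min_t\int(\beta_h-t)^2>0$, and (A.2) completes the proof. ∎

### Preliminaries for the leave-out scheme

From now on H4 holds and $h\in\mathcal H_n^\epsilon$. Put $r=h+N^{-1/2}$, so that
$$r^2\asymp h^2+1/N,\qquad 1/n\le Cr^3,\qquad r\le Cn^{-\epsilon/2}.$$
We write $X\lesssim a$, or $X=O_*(a)$, if $\|X\|_q\le C_qa$ for every $q$, uniformly in the indices involved. If polynomially many variables are $O_*(n^{-\iota}a)$ for some $\iota>0$, then they are uniformly $o_p(a)$, by Markov's inequality.

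Suppose that $X_i\lesssim a$ and that $X_i$ depends only on the $U_j$ with $|j-i|\le CN$. Grouping the indices into 1-dependent blocks and applying the Marcinkiewicz–Zygmund inequality gives
$$\bar X-E\bar X\lesssim\sqrt h\,a.\tag{A.3}$$

Let $w_{ij}$ be the leave-out weights and $\delta_i=\log\hat\sigma_{-i}(x_i,h)-\theta_i$, so that $e_i=\xi_i-\delta_i$. We study $\delta_i$ as the root of
$$\Psi_i(t)=\sum_jw_{ij}\eta(\xi_j+\theta_j-\theta_i-t).$$
Choose $t_0\in(0,1]$ with $t_0\sup|\eta''|\le\lambda_1/4$. Suppose that $|\Psi_i(0)|\le\lambda_1t_0/4$ and $|\Psi_i'(0)+\lambda_1|\le\lambda_1/4$. Then $\Psi_i'\le-\lambda_1/2$ on $[-t_0,t_0]$, so the root is unique and $|\delta_i|\le2|\Psi_i(0)|/\lambda_1$. Between two samples satisfying these conditions, the roots differ by at most $2/\lambda_1$ times the uniform distance between the functions $\Psi_i$.

Multiply $\delta_i$ by a Lipschitz cutoff of $(\Psi_i(0),\Psi_i'(0))$, with values in $[0,1]$, that vanishes outside this rectangle and equals one near $(0,-\lambda_1)$. By Hoeffding's inequality this changes nothing, for any $i$ or $h$, outside an event of probability $O(n^{-q})$ for every $q$. We keep the notation $\delta_i$. The following now holds for every sample.

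**(P)** $|\delta_i|\le1$. The variable $\delta_i$ depends only on the $U_j$ with $|j-i|\le N+1$ and $j\notin\{i,i+1\}$. Changing one $U_j$ changes it by at most $C/N$.

Let $\zeta_j$ and $\zeta_j'$ be the centered versions of $\eta(\xi_j)/\lambda_1$ and $\eta'(\xi_j)/\lambda_1$. Put $Z_i=\sum_jw_{ij}\zeta_j$, $Z_i'=\sum_jw_{ij}\zeta_j'$, $m_i=m_h(x_i)$ and $v_i=v_h(x_i)$.

**Lemma A.3.** *We have $\delta_i=Z_i+m_i+Q_i$ with $Q_i\lesssim r^2$. This also holds for the full-sample estimator, with the corresponding weights. Uniformly on $\mathcal H_n^\epsilon$,*
$$\bar\delta=\bar Z+\alpha h^2+\Big(\frac{\lambda V}2-V'\Big)\frac{\|L\|^2}N+o_p(r^2),\qquad\overline{\delta^2}=\frac{V\|L\|^2}N+o_p(r^2).$$

*Proof.* Since $\Psi_i(0)\lesssim r$, we have $\delta_i\lesssim r$. The $w_{ij}$-weighted mean and variance of $\theta_j-\theta_i$ equal $m_i$ and $v_i$ up to $O(h/N)=O(r^3)$. Expand each term of $\Psi_i(\delta_i)$ to second order about $\xi_j$. For $l=0,1,2$,
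$$\sum_jw_{ij}\{\eta''(\xi_j)-\lambda\lambda_1\}(\theta_j-\theta_i)^l\lesssim h^lN^{-1/2},$$
so $\eta''(\xi_j)$ may be replaced by $\lambda\lambda_1$ at a cost $O_*(r^3)$. This gives
$$Q_i=\sum_jw_{ij}\zeta_j'(\theta_j-\theta_i)-Z_i'\delta_i+\frac\lambda2\{v_i+(\delta_i-m_i)^2\}+O_*(r^3).$$
Hence $Q_i\lesssim r^2$. The argument applies equally to the full weights. Substituting $\delta_i=Z_i+m_i+O_*(r^2)$, we get
$$EQ_i=\tfrac\lambda2(v_i+EZ_i^2)-EZ_iZ_i'+O(r^3),\qquad E\delta_i^2=EZ_i^2+m_i^2+O(r^3).$$
If $i$ is farther than $N+1$ from both ends, then $EZ_i^2=V\|L\|^2/N+O(N^{-2})$ and $EZ_iZ_i'=V'\|L\|^2/N+O(N^{-2})$. For the remaining fraction $O(h)$ of the indices, both are $O(1/N)$. Apply Lemma A.2, and apply (A.3) to $Q_i$ and $\delta_i^2$. ∎

The next lemma controls the nonsmooth part of the criterion. Its point is that leaving out makes the summands nearly orthogonal.

**Lemma A.4.** *Let each of the arrays $(y_i)$ and $(y_i')$ be of the form $y$ or $y+\delta_i(h')$, for some $y\in J$ and $h'\in[h,2h]$. Suppose that $y_i-y_i'\lesssim p$, where $p\ge1/N$. Put*
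$$\gamma_i=\mathbf 1\{\xi_i\le y_i\}-\mathbf 1\{\xi_i\le y_i'\}-F_i(y_i)+F_i(y_i').$$

*(i) For two such arrays $\gamma,\gamma'$, the quantity $|E\gamma_i\gamma'_j|$ is at most $Cp$, $Cp^2$ or $CN^{-2}$, according as $|i-j|$ is $0$, $1$ or larger.*

*(ii) A sum of $O(N)$ consecutive $\gamma_i$ has second moment at most $CNp$. For even $q\ge4$, its $q$th moment is at most $C_q(Np)^{q-2}$.*

*(iii) For even $q\ge4$,*
$$\|\bar\gamma\|_q\le C_q\big\{(p/n)^{1/2}+hp\,(hN^2p^2)^{-1/q}\big\}.\tag{A.4}$$

*Proof.* Fix indices $i_1,\dots,i_q$. Link two of them if they differ by at most one, and let $u$ be the number of resulting clusters. Put $\mathcal I=\bigcup_l\{i_l,i_l+1\}$. Recompute the endpoints $y_{i_l},y'_{i_l}$ after replacing the $U_j$, $j\in\mathcal I$, by independent copies. Let $\gamma_l^0$ be $\gamma_{i_l}$ with these new endpoints and the original $\xi_{i_l}$, and put $\gamma_l^1=\gamma_{i_l}-\gamma_l^0$.

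Condition on the copies and on the $U_j$ with $j\notin\mathcal I$. The new endpoints are then fixed and, by (P), lie within $C/N$ of the old ones. So $|\gamma_l^0|$ and $|\gamma_l^1|$ are dominated by bounded functions of $\xi_{i_l}$ alone. By (A.1), these functions have conditional means at most $C$ times the distance between the new endpoints, and at most $C/N$, respectively. Different clusters involve disjoint sets of errors.

Expand $\prod_l(\gamma^0_l+\gamma^1_l)$, and consider a term in which exactly $v$ clusters contain a factor $\gamma^1$. By Hölder's inequality, its expectation is at most $Cp^{u-v}N^{-v}$ in absolute value.

Suppose that the $l$th index forms a cluster by itself. By (P), both $\gamma_l^0$ and $\gamma_l^1$ integrate to zero over $(U_{i_l},U_{i_l+1})$. The other factors $\gamma^0$ do not involve these two variables. So a term has mean zero if all its factors other than the $l$th are of type $\gamma^0$. It follows that the surviving terms have $v\ge2$ if $u=q$, and $v\ge1$ if $u=q-1$ and $q\ge4$.

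There are $O(N^u)$ tuples with $u$ clusters in a block of length $O(N)$, and $Np\ge1$. This proves (ii). The same argument with $q=2$ gives the first and third bounds in (i). For adjacent indices, use the same conditioning and apply (A.1) successively to $\xi_{i+1}$ and $\xi_i$.

For (iii), split the indices into $O(1/h)$ blocks of length $\lceil5N\rceil$. The block sums are centered and 1-dependent. Rosenthal's inequality and (ii) give (A.4). ∎

**Proof of Theorem 4.2.** Let $\mathbb F_0$ be the empirical distribution function of the $\xi_i$. Let $\Delta_h(y)$ be the average $\bar\gamma$ of Lemma A.4 with $y_i=y+\delta_i(h)$ and $y_i'=y$. Then
$$\mathbb F_h(y)=\mathbb F_0(y)+\Delta_h(y)+f(y)\bar\delta+\tfrac12f'(y)\overline{\delta^2}+O\big(\overline{|\delta|^3}+1/n\big).\tag{A.5}$$

*Step 1: linearization.* Put $\iota=\epsilon/24$. Taking $q$ large in (A.4) gives $\bar\gamma\lesssim n^\iota\{(p/n)^{1/2}+hp\}$. With $p=r$ this yields $\Delta_h(y)\lesssim n^\iota r^2$. Also $\mathbb F_0(y)-F(y)$ and $\bar Z$ are $O_*(n^{-1/2})=O_*(r^{3/2})$. Apply these bounds on a $1/n$-net of $J$, and extend them by monotonicity. With probability tending to one, $\sup_J|\mathbb F_h-F|\le r^{4/3}$ for all $h\in\mathcal H^\epsilon_n$.

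Now take net points with $|y-y'|\le Cr^{4/3}$. Apply Lemma A.4 with $y_i=y+\delta_i$, $y_i'=y'+\delta_i$ and $p=r^{4/3}$. The increment of $\mathbb F_h-F$ between $y'$ and $y$ equals
$$\bar\gamma+O\big(|y-y'|\,\overline{|\delta|}+1/n\big)\lesssim n^\iota r^{13/6}.$$
By monotonicity again, the remainder in H5 is uniformly $o_p(r^2)$. Combining this with (A.5) and Lemma A.3, we obtain, uniformly on $\mathcal H_n^\epsilon$,
$$CV(h)=C_n+Ah^2+\frac B{nh}+X_n(h)+o_p(r^2),\tag{A.6}$$
where
$$C_n=T(F)+\int(\mathbb F_0-F)\,d\nu+\kappa\bar\zeta,\qquad X_n(h)=\kappa(\bar Z-\bar\zeta)+\int\Delta_h\,d\nu .$$

*Step 2: maximal inequality.* Let $h',h''$ be distinct grid points in $[h,2h]$, and put $u=|h'-h''|/h\ge1/n$. By H4, the corresponding weights differ by at most $Cu/N$.

Write $\bar Z-\bar\zeta=(n-1)^{-1}\sum_j(w_{+j}-1)\zeta_j$, where $w_{+j}=\sum_iw_{ij}$. By symmetry, $w_{+j}=1$ when $j$ is farther than $2N+1$ from both ends. Hence $\bar Z-\bar\zeta\lesssim(h/n)^{1/2}$, and its increment between $h'$ and $h''$ is $O_*(u(h/n)^{1/2})$.

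By Lemma A.3, and since $r\le Cu^{\epsilon/2}$,
$$\delta_i(h')-\delta_i(h'')\lesssim ru+r^2\le Cru^{\epsilon/2}.$$
So (A.4) applies to $\Delta_{h'}-\Delta_{h''}$ with $p=Cru^{\epsilon/2}$, and to $\Delta_{h'}$ with $p=r$. Because $h\le r$ and $Nr^2\ge1$, we have $hr(hN^2r^2)^{-1/q}\le r^2h^{1/q}$. With $\varpi=(nr^3)^{-1/2}+h^{1/q}$, it follows that
$$\|X_n(h')\|_q\le Cr^2\varpi,\qquad\|X_n(h')-X_n(h'')\|_q\le Cr^2\varpi\,u^{\epsilon/4}.$$
Fix an even $q>4/\epsilon$. Kolmogorov's chaining criterion shows that the interpolated process $n^{2/3}X_n(tn^{-1/3})$ is tight on compact sets, and that
$$\Big\|\max_{h\le h'\le2h}|X_n(h')|\Big\|_q\le Cr^2\varpi.\tag{A.7}$$
For $h=tn^{-1/3}$ we have $nr^3\asymp(t+t^{-1/2})^3$. Summing (A.7) over dyadic $t$ gives, for $M\ge1$,
$$E\max_{h\in\mathcal H_n^\epsilon:\ n^{1/3}h\notin(1/M,M)}|X_n(h)|/r^2\le CM^{-3/4}+o(1).\tag{A.8}$$

*Step 3: finite-dimensional limits.* Let $h\sim tn^{-1/3}$ and $h'\sim t'n^{-1/3}$ be grid points. Near the left end, Riemann sums give $w_{+j}-1=k(j/N)+O(1/N)$, and symmetrically near the right end. The central limit theorem for bounded 1-dependent variables shows that the finite-dimensional laws of $n^{2/3}(\bar Z-\bar\zeta)$ converge to those of $G_1$.

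Next split $n^{2/3}\int\Delta_h\,d\nu$ into $O(n^{1/3})$ centered 1-dependent block sums. Apply Lemma A.4(ii) with $p\asymp n^{-1/3}$, and Minkowski's inequality in $\nu$. Each block sum has second moment $O(n^{-1/3})$ and fourth moment $O(n^{-2/3})$. Thus the sum of the variances is bounded and Lyapunov's condition holds. For a 1-dependent array these two properties imply asymptotic normality once the variance converges (Orey, 1958). The same applies to linear combinations over several $t$. Deleting boundedly many blocks at each end changes the sum by $o_p(1)$ and makes it independent of $\bar Z-\bar\zeta$.

It remains to find the limit of $n^{4/3}E\Delta_h(y)\Delta_{h'}(y')$, which is bounded uniformly in $y,y'$ by (A.4). By Lemma A.4(i), the off-diagonal terms contribute $O(n^{-2/3}\{np^2+n/N\})=o(1)$. If $y\ne y'$, each diagonal term is $O(p^2)$ by Chebyshev's inequality, so the limit is zero. If $y=y'$, independence of $\xi_i$ and $(\delta_i(h),\delta_i(h'))$ shows that the diagonal term is
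$$\tfrac12f(y)\,E\{|\delta_i(h)|+|\delta_i(h')|-|\delta_i(h)-\delta_i(h')|\}+O(p^2).$$
For interior $i$ we have $m_i=O(h^2)$. By Lemma A.3, $n^{1/3}(\delta_i(h),\delta_i(h'))$ then has bounded moments and converges, uniformly in $i$, to a centered normal vector. Its covariance matrix is $V$ times the Gram matrix of $L_{[t]},L_{[t']}$. The limit for $y=y'$ is therefore
$$f(y)\sqrt{V/(2\pi)}\,\big(\|L_{[t]}\|+\|L_{[t']}\|-\|L_{[t]}-L_{[t']}\|\big).$$
Dominated convergence with respect to $\nu\otimes\nu$ gives the covariance of $G_2$. Together with (A.6) and Step 2, this proves (a).

*Step 4: the minimizer.* Let $A,B>0$. By (A.6) and (A.8), $\log(n^{1/3}\hat h_\epsilon)$ is bounded in probability. The bound (A.7) passes to the limit, so the Borel–Cantelli lemma gives $\mathbb M(t)\to\infty$ almost surely as $t\to0$ or $t\to\infty$.

We have $\kappa\ne0$, and $k$ is continuous with $k(0)=\int_0^\infty L_0'/L_0-1=\log2-1\ne0$. The functions $k(\cdot/t)$ thus have distinct $L^2(0,\infty)$ norms, so $\mathrm{var}\{\mathbb M(t)-\mathbb M(t')\}>0$ for $t\ne t'$. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The argmin continuous mapping theorem now gives $n^{1/3}\hat h_\epsilon\to t^*$ in law.

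If $t^*$ were a constant $t$, the nondegenerate normal variable $\mathbb M(2t)-\mathbb M(t)$ would be almost surely nonnegative, which is impossible. This proves (b).

For (c), (A.6) and (A.8) give $\max_{\mathcal H_n^\epsilon}|CV-C_n|=O_p(n^{-\epsilon})$. Apply the same two results with $\epsilon/4$ in place of $\epsilon$. If $A<0$, then $CV-C_n=An^{-\epsilon/2}\{1+o_p(1)\}$ at the upper end of $\mathcal H_n^{\epsilon/4}$. If $B<0$, then $CV-C_n=Bn^{-\epsilon/4}\{1+o_p(1)\}$ at the lower end. In either case that point beats all of $\mathcal H_n^\epsilon$ with probability tending to one. ∎

**Proof of Corollary 4.3.** Take $\epsilon'<\min(\epsilon,1/5)$. When $\hat h\in\mathcal H_n^{\epsilon'}$, we may take $\hat h_{\epsilon'}=\hat h$. If $A<0$ or $B<0$, this event has vanishing probability by Theorem 4.2(c). Otherwise $n^{1/3}\hat h_{\epsilon'}$ has a nondegenerate limit law on $(0,\infty)$. Both assertions follow in each case. ∎

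**Proof of Theorem 5.1.** Write $I=I_n(h)$, and note that $I\ge cn^{-3/4}$ and $r^4\le CrI$. By Lemmas A.2 and A.3 and (A.3),
$$\overline{Z^2}=\frac{V\|L\|^2}N+O_*\Big(\frac{r+\sqrt h}N\Big),\qquad\overline{m^2}=\Theta h^3+o(h^3),$$
$$\overline{Zm}\lesssim h^2N^{-1/2}\le C\sqrt h\,I,\qquad\overline{Q^2}\lesssim rI .$$
By the Cauchy–Schwarz inequality, $\overline{\delta^2}=I\{1+o_p(1)\}$ uniformly. The same computation with the full weights gives the expansion of ISEL.

Let $\varphi$ be the standard normal density, and put $\phi_h(\omega)=\overline{e^{\mathrm i\omega e}}$ and $\phi(\omega)=Ee^{\mathrm i\omega\xi_1^\circ}$. Then
$$CV^*(h)=1-\int|\phi_h(\omega)|^2\varphi(\omega)\,d\omega .$$
With $a_j=e^{\mathrm i\omega\xi_j}-Ee^{\mathrm i\omega\xi_j}$ and $b_j=e^{-\mathrm i\omega\delta_j}$,
$$\phi_h=\phi\,\bar b+\bar a+\overline{a(Eb-1)}+\overline{a(b-Eb)}+O(1/n).$$
The third term is an average of centered 1-dependent variables. Since $\overline{E\delta^2}\le CI$, it is $O_*(|\omega|(I/n)^{1/2})$.

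For the fourth term we use an inequality of Bousquet et al. (2020). Let $\Gamma_1,\dots,\Gamma_m$ be functions of $m$ independent variables. Suppose that $\Gamma_j$ has conditional mean zero given the $j$th variable, and also given all the others. Suppose also that changing any one variable other than the $j$th changes $\Gamma_j$ by at most $\beta$. Then
$$\Big\|\sum_j\Gamma_j\Big\|_q\le12\sqrt2\,qm\beta\lceil\log_2m\rceil\qquad(q\ge2).$$

Apply this to the real and imaginary parts of $a_j(b_j-Eb_j)$, for $j$ of one parity in a block of length $\lceil5N\rceil$. The independent variables are the pairs $(U_j,U_{j+1})$ and the remaining errors on which the block depends, to which we attach zero functions. By (P) the hypotheses hold with $m=O(N)$ and $\beta=C|\omega|/N$. So each block sum is $O_*(|\omega|\log n)$. Summing the centered 1-dependent blocks gives
$$\overline{a(b-Eb)}\lesssim|\omega|(nN)^{-1/2}\log n\le C|\omega|(I/n)^{1/2}\log n .$$

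Furthermore, $\bar a\lesssim n^{-1/2}$ and $\bar\delta\lesssim r^2+n^{-1/2}$. Hence $\bar a(\bar b-1)\lesssim(1+\omega^2)(I/n)^{1/2}$. Expanding the cosine gives
$$1-|\bar b|^2=\omega^2\big\{\overline{\delta^2}-(\bar\delta)^2\big\}+O\big(\omega^4\overline{\delta^4}\big)=\omega^2\overline{\delta^2}+O_*\big((1+\omega^4)rI\big).$$
Since $(I/n)^{1/2}\le Cn^{-1/8}I$, there is $\iota>0$ such that
$$|\phi_h|^2=|\phi+\bar a|^2-\omega^2|\phi|^2\,\overline{\delta^2}+O_*\big((1+\omega^4)n^{-\iota}I\big).$$
The first term does not depend on $h$. Integrating with Minkowski's inequality gives the expansion of $CV^*$, with $\gamma_*=\int\omega^2|\phi|^2\varphi>0$.

The function $I_n$ is minimized at $h_n$, which is interior to the range, and $I_n(th_n)/I_n(h_n)=(t^3+3/t)/4$. The last two assertions follow. ∎

**Proof of Theorem 6.1.** (a) Here $f(y)=2e^y\varphi(e^y)$ and $f'/f=1-e^{2y}$. Thus $\lambda=-\int\eta'f'/\int\eta'f$ is an average of $e^{2y}-1$ over $e^y\le c$. Since $c^2<1/2$, we get $-1<\lambda<-1/2$.

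Put $z=\Phi^{-1}(3/4)$, so that $z^2<0.455$. For $T_2$, shift invariance of $\tau$ gives $\kappa=-2\log z>0$. For $T_1$, differentiating under a shift gives
$$\kappa=2\int_0^{c_1s_0}y\{f(-y)-f(y)\}\,dy+2c_1^2s_0\,P(|\xi_1^\circ|>c_1s_0)\,\frac{f(-s_0)-f(s_0)}{f(-s_0)+f(s_0)} .$$
This is positive because $f(-y)/f(y)=\exp(\sinh2y-2y)>1$ for $y>0$. So $A$ has the sign of $\alpha$, which is negative if $\theta$ is nonconstant and $\theta'(0)\le\theta'(1)$.

For the Gaussian kernel, $\ell_2=1$ and $c_L=\log2-1/2$. The function $1+(1+\sin10x)^2$ has $|\theta'|\le10$ and passes successively through the values $2,5,1,5$. Hence $\int\theta'^2\ge(\log2.5+2\log5)^2>17$, and $\alpha<20(\log2-1/2)-17/4<0$.

(b) The term $\mu^2$ contributes $\kappa(1-z^2)$ to $\kappa'$. To see that $\tau^2$ contributes a nonnegative amount, let $G_t$ be the law of $\xi_1^\circ+t(e^{2\xi_1^\circ}-1)$ for $t>0$. This increasing map expands distances, and $s^2\rho(y/s)$ is nondecreasing in $|y|$ and in $s$. So $\tau^2(G_t)\ge\tau^2(F)$. As $G_t=F+tf'+O(t^2)$ on $J$, the claim follows from Lemma A.1. Using $\lambda>-1$, we obtain
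$$\frac{2B}{\kappa V\|L\|^2}>-\frac{2V'}V-0.455 .$$

Put $\bar\chi=1-\chi_c$, and regard
$$P_0=E\bar\chi(W_1),\qquad P_1=E\bar\chi(W_1)^2,\qquad P_2=E\bar\chi(W_1)\bar\chi(W_2)$$
as functions of $c$. With $\Omega=P_1+2P_2-3P_0^2$, we have $\lambda_1^2V=\Omega$ and $-2\lambda_1^2V'=c\,\Omega'(c)$. It suffices to show that $c\,\Omega'>0.455\,\Omega$.

Substitute $W_i=cu_i$. The probability density proportional to $(1-u^2)_+^m$ has second moment $1/(2m+3)$. The pair $(W_1,W_2)$ has density $(\pi\sqrt3)^{-1}e^{-\mathcal Q/2}$, where $\mathcal Q=\frac43(w_1^2+w_1w_2+w_2^2)$. Jensen's inequality gives
$$P_1\ge\tfrac{2048}{3003}\,c\,\varphi(0)\,e^{-c^2/30}>0.1884,\qquad P_2\ge\frac{(32c/35)^2}{\pi\sqrt3}\,e^{-4c^2/27}>0.0707 .$$
Tilting a law by a decreasing function of a variable lowers the mean of that variable. Differentiating under the integral therefore gives
$$cP_1'\ge(1-c^2/15)P_1>0.9669P_1,\qquad cP_2'\ge(2-8c^2/27)P_2>1.853P_2,\qquad cP_0'\le P_0=\tfrac14 .$$
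Consequently,
$$c\,\Omega'-0.455\,\Omega>0.5119\times0.1884+2\times1.398\times0.0707-\tfrac{3}{16}\times1.545>0.004,$$
and $B>0$.

Finally, $\alpha>0$ forces $\theta'(0)>\theta'(1)$, so $\Theta>0$. By Theorems 4.2(b) and 5.1, $n^{2/3}\mathrm{ISEL}(\hat h_\epsilon)$ converges in law to $V\|L\|^2/t^*$. The minimum of ISEL over $\mathcal H_n^\epsilon$ has exact order $n^{-3/4}$, which gives the ratio $n^{1/12}$. ∎
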